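# Monotonicity in β of transport moments: weak localization in chaotic cavities with two ideal leads and any number of channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the moments $\tau_n=\langle\sum_i T_i^n\rangle$ of the transmission eigenvalues of a chaotic cavity with two ideal leads depend on the Dyson index. We prove that $\tau_n$ is strictly increasing in $\beta\in(0,\infty)$ for every integer $n\ge1$ and all channel numbers. Weak localization ($\beta=1$) therefore lowers every moment and antilocalization ($\beta=4$) raises every moment, with no large $N$ approximation. The proof writes $\tau_n$ in terms of the total population of a branching process in a random environment. A limiting case gives the same monotonicity for the Laplace transform of the density of the Wishart-Laguerre ensemble with weight $e^{-\beta x/2}$. With at least two channels in each lead, we also show that $T^n$ cannot be replaced by an arbitrary nondecreasing convex function.

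## 1. Introduction

Let $\beta>0$, let $N\ge 1$ be an integer and let $M>N-1$ be real. We work with the Jacobi (J) and Wishart-Laguerre (L) joint probability densities

$$
\mathcal P^{(J)}_\beta(T_1,\dots,T_N)\propto\prod_{j<k}|T_j-T_k|^\beta\prod_{i=1}^N T_i^{\frac\beta2(M-N+1)-1},\qquad 0<T_i<1, \tag{1}
$$

$$
\mathcal P^{(L)}_\beta(x_1,\dots,x_N)\propto\prod_{j<k}|x_j-x_k|^\beta\prod_{i=1}^N e^{-\beta x_i/2},\qquad x_i>0. \tag{2}
$$

For $\beta=1,2,4$, $N=\min(N_1,N_2)$ and $M=\max(N_1,N_2)$, the density (1) governs the transmission eigenvalues of a chaotic cavity whose two ideal leads carry $N_1$ and $N_2$ channels [2] (see Appendix A). Its moments are

$$
\tau_n(\beta)=\Big\langle\sum_{i=1}^N T_i^n\Big\rangle .
$$

Livan and Vivo [1] and Mezzadri and Simm [3] computed $\tau_n$ at finite $N$ in the three symmetry classes. Figure 3 of [1] displays the three results together, for $n=3,4$ and $N_2=N_1+2$. It suggests a question. *Do the three curves come in the same order for every $n$, $N_1$ and $N_2$, and does this order persist when $\beta$ varies continuously?*

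For $n=1$ the answer is classical [2, 4]:

$$
\tau_1(\beta)=\frac{NM}{N+M-1+2/\beta}. \tag{3}
$$

The next few moments also have closed forms [5]; see [6] for a recent review. For fixed $n$, and $N,M\to\infty$ at a fixed ratio, one has the weak localization formula

$$
\tau_n(\beta)-\tau_n(2)\longrightarrow\frac14\Big(1-\frac2\beta\Big)\Big[1-\Big(\frac{M-N}{M+N}\Big)^{2n}\Big]. \tag{4}
$$

See [2, 4], and [3, 7, 8] for systematic expansions. Formula (4) gives no inequality at finite $N$. The exact expressions of [1, 3], and the sums over partitions available for general $\beta$ [9], contain terms of both signs and do not display the dependence on $\beta$.

The closest finite-$N$ result that we know is the superposition theorem of Forrester and Rains [10]. It quickly implies the single comparison $\tau_n(1)\le\tau_n(2)$ (see Appendix B), but it is tied to that pair of indices. Stochastic comparisons for continuous $\beta$ are known for suitably scaled Tracy–Widom laws and largest Hermite and Laguerre eigenvalues [11]. We have not found the question above treated in the literature.

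Our results are the following.

**Theorem 1.** *For the ensemble (1), with any integer $N\ge1$, real $M>N-1$ and integer $n\ge1$,*

$$
\boxed{\ \frac{\partial\tau_n}{\partial\beta}>0\quad\text{for all }\beta>0.\ }
$$

*In particular $\tau_n(1)<\tau_n(2)<\tau_n(4)$ for all channel numbers.*

**Theorem 2.** *For the ensemble (2), with any $N\ge1$ and $t>0$, the average $\langle\sum_i e^{-tx_i}\rangle$ is strictly increasing in $\beta>0$.*

Two effects compete in Theorem 1. Lowering $\beta$ moves the eigenvalues away from $T=1$, which tends to lower $\tau_n$. It also enlarges their fluctuations, which tends to raise $\tau_n$ because $T^n$ is convex. For other convex functions the second effect can win.

**Proposition 3.** *For the ensemble (1) with $N\ge2$ and $M>N-1$, there is an $x\in(0,1)$ such that $\langle\sum_i(T_i-x)_+\rangle$ is not a nondecreasing function of $\beta\in(0,\infty)$.*

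Thus Theorem 1 does not follow from a stochastic ordering, or from an increasing convex ordering, of the spectral densities.

The proof of Theorem 1 starts from the Killip–Nenciu matrix model [12]. We pass from it to a branching process by a transformation familiar from canonical moments [14] and from random walks in random environments [15]. Changing $\beta$ then changes the variability of the offspring but not its mean, except in the last generation. Convex comparisons at fixed mean were used for reinforced processes by Poudevigne [16]. Here the quantity to be compared is a tail probability, which is not a convex functional. The new ingredients are two inequalities, Lemmas 5 and 6, that together make the comparison possible.

Section 2 proves Theorem 1 and illustrates it with exact values. Section 3 proves Theorem 2, and Section 4 concludes. Appendix A gives the consequences for transport, and Appendix B proves Proposition 3.

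## 2. Jacobi ensemble

Throughout this section $\alpha=2/\beta$, so that the aim is to prove $\partial_\alpha\tau_n<0$. Series in $z$ are formal power series, and they are averaged and differentiated coefficient by coefficient. We write $A\succeq B$ if all coefficients of $A-B$ are nonnegative.

### 2.1 Moments as tail probabilities

Define

$$
u_{2i-1}=M-i+1,\qquad u_{2i}=N-i,\qquad i=1,\dots,N.
$$

Then $u_j>0$ for $j<2N$, $u_{2N}=0$, and $u_{j+2}=u_j-1$. Take independent random variables

$$
p_j\sim\mathrm{Beta}\Big(\frac{u_j}{\alpha},\,\frac{u_{j+1}}{\alpha}+1\Big),\qquad q_j=1-p_j,\qquad j=1,\dots,2N-1, \tag{5}
$$

and put $\zeta_1=p_1$ and $\zeta_j=q_{j-1}p_j$ for $j\ge2$. Let $B$ be the $N\times N$ lower bidiagonal matrix with $B_{ii}=\sqrt{\zeta_{2i-1}}$ and $B_{i+1,i}=\sqrt{\zeta_{2i}}$, and let $J=BB^{\mathsf T}$.

We use one result from the literature, due to Killip and Nenciu [12, Theorem 2 and Proposition 5.3]. It is stated on the interval $[0,1]$ in [13, Section 2].

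*The eigenvalues of $J$ have the density (1). The squared first components of its normalized eigenvectors are exchangeable and independent of the eigenvalues. Consequently*

$$
\tau_n=N\langle(J^n)_{11}\rangle. \tag{6}
$$

Define power series $f_j$ by

$$
f_{2N}=z,\qquad f_j=\frac{zq_j}{1-p_jf_{j+1}},\quad j=2N-1,\dots,1. \tag{7}
$$

They have nonnegative coefficients and no constant term, and $f_{j+1}$ is independent of $p_j$.

**Lemma 4.** *One has*

$$
\sum_{n\ge0}\tau_nz^n=N\,\frac{1-\langle f_1\rangle}{1-z}. \tag{8}
$$

*Proof.* Consider the $2N\times2N$ symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt{\zeta_1},\dots,\sqrt{\zeta_{2N-1}}$. The $(1,1)$ entry of its $2n$-th power is $(J^n)_{11}$. The continued fraction for its resolvent therefore gives $\sum_n(J^n)_{11}z^n=H_1$, where $H_{2N}=1$ and

$$
H_j=\cfrac{1}{1-\cfrac{p_jz}{1-\cfrac{q_jp_{j+1}z}{1-\cfrac{q_{j+1}p_{j+2}z}{1-\cdots}}}}
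$$

terminates with the numerator containing $p_{2N-1}$. Comparing $H_j$ with $H_{j+1}$, we find

$$
\frac1{H_j}=1-\frac{p_jz}{1-q_j(1-1/H_{j+1})},\qquad\text{that is,}\qquad H_j=\frac{q_j+p_jH_{j+1}}{q_j+(1-z)p_jH_{j+1}}.
$$

Hence $1-(1-z)H_j$ satisfies (7) and equals $f_j$. Now apply (6). ∎

Formula (8) has a probabilistic meaning. Start with one individual in generation $0$. Given the $p_j$, let each member of generation $j-1$ independently have $l$ children with probability $q_jp_j^l$, for $j=1,\dots,2N-1$. By (7), the total population $Y$ has generating function $\langle f_1\rangle$. Thus

$$
\boxed{\ \tau_n=N\,\mathrm{Prob}(Y>n),\ }
$$

and Theorem 1 says that $Y$ increases stochastically with $\beta$.

To argue by induction on the generations, we need an arbitrary number $k$ of founders. Put

$$
F_j(k)=\langle f_j^k\rangle,\qquad k\ge0 .
$$

Fix $j\le 2N-1$ and $k\ge1$, and abbreviate $u=u_j$, $v=u_{j+1}$, $p=p_j$, $q=q_j$. Expanding (7) gives

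$$
F_j(k)=z^k\sum_{l\ge0}\pi(l)F_{j+1}(l), \tag{9}
$$

where $\pi$ is the beta negative binomial distribution

$$
\pi(l)=\binom{k+l-1}{l}\langle p^lq^k\rangle
=\binom{k+l-1}{l}\frac{\prod_{i=0}^{l-1}(u+\alpha i)\,\prod_{i=1}^{k}(v+\alpha i)}{\prod_{i=1}^{k+l}(u+v+\alpha i)}. \tag{10}
$$

Since $F_{j+1}(l)$ is divisible by $z^l$, each coefficient in (9) is a finite sum. The same holds for every sum of power series over $l$ below, so these sums may be rearranged and differentiated freely.

We shall use the quantities

$$
b_l=(k+l)(u+\alpha l),\qquad d_l=l\,\big(u+v+\alpha(k+l)\big).
$$

They satisfy

$$
d_{l+1}\pi(l+1)=b_l\pi(l),\qquad b_l-d_l=ku-lv,\qquad \partial_\alpha b_l=\partial_\alpha d_l=l(k+l). \tag{11}
$$

### 2.2 Dependence on the number of founders

For $k\ge1$, define the modified second difference

$$
X_j(k)=\frac{\langle f_j^{k-1}(1-f_j)(z-f_j)\rangle}{1-z}
=\frac{zF_j(k-1)-(1+z)F_j(k)+F_j(k+1)}{1-z}. \tag{12}
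$$

It is divisible by $z^k$, and $X_{2N}(k)=0$.

**Lemma 5.** *For $1\le j\le2N-1$ and $k\ge1$,*

$$
\boxed{\ X_j(k)\succeq\frac{u_j}{u_{j+1}+\alpha k}\,F_j(k).\ } \tag{13}
$$

*Proof.* Write $\varphi=f_{j+1}$. By (7),

$$
z-f_j=\frac{zp(1-\varphi)}{1-p\varphi},\qquad 1-f_j=\frac{1-z+p(z-\varphi)}{1-p\varphi}.
$$

Therefore

$$
\frac{f_j^{k-1}(1-f_j)(z-f_j)}{1-z}
=\frac{z^kq^{k-1}}{(1-p\varphi)^{k+1}}\left[p(1-\varphi)+p^2\,\frac{(1-\varphi)(z-\varphi)}{1-z}\right].
$$

Insert the expansion

$$
(1-p\varphi)^{-k-1}=\sum_{l\ge1}\frac lk\binom{k+l-1}{l}(p\varphi)^{l-1}
$$

and average. The variables $p$ and $\varphi$ are independent, and (5) gives

$$
\frac{\langle p^lq^{k-1}\rangle}{\langle p^lq^k\rangle}=\frac{u+v+\alpha(k+l)}{v+\alpha k},\qquad
\frac{\langle p^{l+1}q^{k-1}\rangle}{\langle p^lq^k\rangle}=\frac{u+\alpha l}{v+\alpha k}.
$$

We obtain

$$
k(v+\alpha k)X_j(k)=z^k\sum_{l\ge1}\pi(l)\Big\{d_l\big[F_{j+1}(l-1)-F_{j+1}(l)\big]+l(u+\alpha l)X_{j+1}(l)\Big\}.
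$$

By (11) and $d_0=0$,

$$
\sum_{l\ge1}\pi(l)d_l\big[F_{j+1}(l-1)-F_{j+1}(l)\big]=\sum_{l\ge0}\pi(l)(ku-lv)F_{j+1}(l).
$$

The part proportional to $ku$ is summed by (9). This leaves the identity

$$
k\big[(v+\alpha k)X_j(k)-uF_j(k)\big]
=z^k\sum_{l\ge1}l\,\pi(l)\big[(u+\alpha l)X_{j+1}(l)-vF_{j+1}(l)\big]. \tag{14}
$$

If $j=2N-1$, then $v=0$ and $X_{j+1}=0$, so (13) holds with equality. Now let $j\le2N-2$ and assume (13) for $j+1$. Since $u_{j+2}<u$, we have

$$
X_{j+1}(l)\succeq\frac{v}{u_{j+2}+\alpha l}F_{j+1}(l)\succeq\frac{v}{u+\alpha l}F_{j+1}(l),\qquad l\ge1. \tag{15}
$$

The right side of (14) is then $\succeq0$, which proves (13) for $j$. ∎

### 2.3 Dependence of one generation on β

Assume $u,v>0$ and $k\ge1$. For integers $l\ge-1$, define

$$
c(l)=\sum_{i>l}(i-l)\pi(i),\qquad \bar\pi(l)=\sum_{i>l}\pi(i)=c(l)-c(l+1),\qquad \Lambda(l)=\partial_\alpha c(l).
$$

**Lemma 6.** *One has $\Lambda(-1)=\Lambda(0)=0$. For $l\ge1$, one has $\Lambda(l)>0$ and*

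$$
\boxed{\ \Lambda(l+1)>\Big(1-\frac{v}{u+\alpha l}\Big)\Lambda(l).\ } \tag{16}
$$

The first two assertions say that $\pi$ keeps its mean and spreads out in the convex order as $\alpha$ grows. The bound (16) is the additional information that matches (15).

*Proof.* **Step 1: decay and a summation identity.** Put $\sigma=v/\alpha>0$. By (10) and Stirling's formula, $\pi(l)\asymp l^{-2-\sigma}$ as $l\to\infty$. Moreover

$$
\partial_\alpha\log\pi(l)=\sum_{i=1}^{l-1}\frac{iv}{(u+\alpha i)(u+v+\alpha i)}+O(1)=O(\log l).
$$

Both estimates are locally uniform in $\alpha$. Hence $c(l)$ is finite and may be differentiated term by term, and

$$
b_l\pi(l)\asymp l^{-\sigma},\qquad c(l)=O(l^{-\sigma}),\qquad \Lambda(l)=O(l^{-\sigma}\log l). \tag{17}
$$

By (11), $(iv-ku)\pi(i)=d_i\pi(i)-d_{i+1}\pi(i+1)$. Summing over all $i\ge0$ gives $c(0)=ku/v$. Since $c(-1)=c(0)+1$, it follows that $\Lambda(-1)=\Lambda(0)=0$. Summing instead over $i>l$ gives

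$$
vc(l)+(lv-ku)\bar\pi(l)=b_l\pi(l),\qquad l\ge0. \tag{18}
$$

**Step 2: the ratio $\Lambda(l)/c(l)$ is strictly increasing for $l\ge0$.** We have $\pi(l)=c(l-1)-2c(l)+c(l+1)$ and $lv-ku=d_l-b_l$. For $l\ge1$, equation (18) therefore reads

$$
d_l[c(l+1)-c(l)]+b_l[c(l-1)-c(l)]=vc(l). \tag{19}
$$

Differentiating in $\alpha$ and using (11), we get

$$
d_l[\Lambda(l+1)-\Lambda(l)]+b_l[\Lambda(l-1)-\Lambda(l)]=v\Lambda(l)-l(k+l)\pi(l). \tag{20}
$$

Let $W(l)=\Lambda(l+1)c(l)-\Lambda(l)c(l+1)$. Multiply (20) by $c(l)$ and (19) by $\Lambda(l)$, and subtract:

$$
d_lW(l)-b_lW(l-1)=-l(k+l)\pi(l)c(l)<0.
$$

Divide by $b_ld_l\pi(l)$ and use $d_l\pi(l)=b_{l-1}\pi(l-1)$. This shows that the sequence $W(l)/(b_l\pi(l))$, $l\ge0$, is strictly decreasing. By (17) it is $O(l^{-\sigma}\log l)$, so it tends to zero. Hence $W(l)>0$ for every $l\ge0$, as claimed. Because $\Lambda(0)=0$ and $c>0$, we conclude that

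$$
\Lambda(l)>0,\qquad \frac{\Lambda(l+1)}{\Lambda(l)}>\frac{c(l+1)}{c(l)},\qquad l\ge1. \tag{21}
$$

**Step 3: a lower bound on $c(l+1)/c(l)$.** For $l\ge0$, put

$$
y_l=vc(l)-\big(u+v+\alpha(l+1)\big)\bar\pi(l).
$$

For $l\ge1$, the definitions and (18) give, respectively,

$$
y_{l-1}-y_l=(v+\alpha)\bar\pi(l)-(u+\alpha l)\pi(l),
$$

$$
y_l=(k+l)(u+\alpha l)\pi(l)-\big[lv-ku+u+v+\alpha(l+1)\big]\bar\pi(l).
$$

Adding $k+l$ times the first identity to the second eliminates $\pi(l)$:

$$
(k+l)y_{l-1}-(k+l-1)y_l=(k-1)(u+v+\alpha)\bar\pi(l)\ge0.
$$

Thus $y_l/(k+l)$ is nonincreasing. It tends to zero, because $c(l)$ and $\bar\pi(l)$ do. Hence $y_l\ge0$, and so

$$
\frac{c(l+1)}{c(l)}=1-\frac{\bar\pi(l)}{c(l)}\ge1-\frac{v}{u+v+\alpha(l+1)}>1-\frac{v}{u+\alpha l}.
$$

Together with (21), this proves (16). ∎

### 2.4 Proof of Theorem 1

Put

$$
G_j(k)=\frac{\partial_\alpha F_j(k)}{1-z}.
$$

Then $G_j(0)=0$ and $G_{2N}(k)=0$. For $j\le2N-1$ and $k\ge1$, differentiating (9) gives

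$$
G_j(k)=z^k\sum_{l\ge0}\pi(l)G_{j+1}(l)+z^kR,\qquad
R=\frac1{1-z}\sum_{l\ge0}\partial_\alpha\pi(l)\,F_{j+1}(l). \tag{22}
$$

We claim that, for each such $j$ and $k$, *every coefficient of $R$ is strictly positive.*

**The case $j=2N-1$.** Here $v=0$ and $F_{j+1}(l)=z^l$. The coefficient of $z^m$ in $R$ is therefore $\partial_\alpha\sum_{l\le m}\pi(l)$. By (11), $ku\,\pi(l)=d_{l+1}\pi(l+1)-d_l\pi(l)$. Summing and using (10), we get

$$
\sum_{l=0}^m\pi(l)=\frac{b_m\pi(m)}{ku}=\prod_{i=m+1}^{m+k}\frac{\alpha i}{u+\alpha i}.
$$

This has a strictly positive derivative in $\alpha$.

**The case $j\le2N-2$.** Now $v>0$, so Lemma 6 applies. We omit the subscript $j+1$ on $F$ and $X$. Since $\partial_\alpha\pi(l)=\Lambda(l-1)-2\Lambda(l)+\Lambda(l+1)$ and $\Lambda(-1)=\Lambda(0)=0$, summation by parts gives

$$
R=\sum_{l\ge1}\Lambda(l)\,\frac{F(l-1)-2F(l)+F(l+1)}{1-z}
=\sum_{l\ge1}\Lambda(l)\big[X(l)+F(l-1)-F(l)\big].
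$$

The second equality follows from (12). Since $\Lambda(l)>0$, we may insert (15). Collecting the multiples of each $F(l)$, with $F(0)=1$, we find

$$
R\succeq\Lambda(1)+\sum_{l\ge1}\Big[\Lambda(l+1)-\Big(1-\frac v{u+\alpha l}\Big)\Lambda(l)\Big]F(l).
$$

By Lemma 6, $\Lambda(1)$ and all the square brackets are strictly positive. By (7), $F(l)\succeq\langle q_{j+1}^l\rangle z^l$. This proves the claim.

Downward induction on $j$ in (22) now gives $G_j(k)\succeq0$ for all $j$ and $k$. Taking $j=k=1$ in (22) then shows that the coefficient $[z^n]G_1(1)$ is strictly positive for every $n\ge1$. By (8),

$$
\partial_\alpha\tau_n=-N\,[z^n]G_1(1)<0 .
$$

Since $\alpha=2/\beta$, Theorem 1 follows. ∎

### 2.5 Comparison with exact values

For $N=2$, the larger eigenvalue and the ratio of the smaller to the larger are independent. Their laws are $\mathrm{Beta}(\beta M,1)$ and $\mathrm{Beta}(\frac\beta2(M-1),\beta+1)$. With $(a)_n=\Gamma(a+n)/\Gamma(a)$, this gives

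$$
\tau_n(\beta)=\frac{\beta M}{\beta M+n}\left[1+\frac{\big(\frac\beta2(M-1)\big)_n}{\big(\frac\beta2(M+1)+1\big)_n}\right], \tag{23}
$$

which reduces to (3) at $n=1$. The competition described in the Introduction is already visible here. The first factor increases with $\beta$. The ratio in the bracket is of order $n^{-\beta-1}$, so for large $n$ it favours the smaller of two values of $\beta$.

**Table 1.** Exact moments from (23) for $N_1=2$, $N_2=4$.

| $n$ | $\beta=1$ | $\beta=2$ | $\beta=4$ |
|---|---|---|---|
| 1 | $8/7\approx1.143$ | $4/3\approx1.333$ | $16/11\approx1.455$ |
| 2 | $52/63\approx0.825$ | $36/35\approx1.029$ | $116/99\approx1.172$ |
| 3 | $152/231\approx0.658$ | $6/7\approx0.857$ | $144/143\approx1.007$ |
| 4 | $79/143\approx0.552$ | $47/63\approx0.746$ | $644/715\approx0.901$ |

The behaviour of the weight in (1) at $T=1$ matters. Take $N=1$ and multiply the weight by $(1-T)^{\varepsilon\beta}$, with any $\varepsilon>0$. Then $\tau_n\asymp n^{-1-\varepsilon\beta}$, and the order of the moments at any two values of $\beta$ is reversed for large $n$.

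## 3. Wishart-Laguerre ensemble

In the notation of [1], the density (2) is the Wishart-Laguerre ensemble with $\nu=2/\beta-1$ and $\lambda_i=\beta x_i$. For $\beta=1,2,4$ it describes, up to scale, the distinct squared singular values of complex Gaussian matrices that are respectively symmetric, square, and antisymmetric of even size [10, eq. (1.10)].

*Proof of Theorem 2.* Fix $t>0$ and write $\theta(\beta)=\langle\sum_ie^{-tx_i}\rangle$. Under (1), the variables $x_i=M(1-T_i)$ have a density proportional to

$$
\prod_{j<k}|x_j-x_k|^\beta\prod_{i=1}^N\Big(1-\frac{x_i}M\Big)^{\frac\beta2(M-N+1)-1}\mathbf 1_{\{0<x_i<M\}} .
$$

As $M\to\infty$, each one-body factor converges to $e^{-\beta x_i/2}$, and for large $M$ it is bounded by $e^{-\beta x_i/4}$. Also $T_i^{\lceil tM\rceil}$ is bounded by $1$ and converges to $e^{-tx_i}$. Dominated convergence gives

$$
\boxed{\ \theta(\beta)=\lim_{M\to\infty}\tau_{\lceil tM\rceil}(\beta).\ }
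$$

By Theorem 1, $\theta$ is nondecreasing.

It remains to prove strictness. The function $\theta$ is real analytic on $(0,\infty)$, being a ratio of two integrals that are holomorphic in $\operatorname{Re}\beta>0$ and positive for real $\beta$. Translating all the variables in (2) shows that $\min_ix_i$ is exponential with rate $\beta N/2$. Hence

$$
0<\theta(\beta)\le\frac{\beta N^2}{\beta N+2t},
$$

and the right side tends to zero as $\beta\to0$. So $\theta$ is not constant. A nonconstant, nondecreasing, real analytic function is strictly increasing. ∎

## 4. Conclusions

For a chaotic cavity with two ideal leads, the sign of the weak localization correction to every positive integer moment is the one given by the many-channel formula (4), however few channels are open. The ordering of the three symmetry classes is part of a strict monotonicity on the whole half-line $\beta>0$. The proof compares the generations of a branching process one at a time, and uses neither skew-orthogonal polynomials nor a closed formula for $\tau_n$.

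We leave two questions open. The first is whether Theorem 1 holds for all real exponents $n>0$. The second is whether the mean number of eigenvalues above every threshold is larger for $\beta=4$ than for $\beta=2$. Appendix B shows that such an ordering holds between $\beta=1$ and $\beta=2$, and that for $N\ge2$ it cannot hold for all pairs of indices.

## Appendix A. Consequences for electronic transport

The scattering matrix of a chaotic cavity with ideal leads is modelled by one of Dyson's circular ensembles. The index is $\beta=1$ with time-reversal and spin-rotation symmetry, $\beta=2$ when a magnetic field breaks time reversal, and $\beta=4$ with time reversal and strong spin-orbit scattering. If $\mathbf t$ is the transmission block, the nonzero eigenvalues of $\mathbf t\mathbf t^\dagger$, counted without spin or Kramers degeneracy, have the density (1) [2].

At zero temperature and for long counting times, the transmitted charge $Q$ in a given sample obeys the Levitov–Lesovik formula [17]

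$$
\log \mathrm E\,(1+s)^Q=m\sum_i\log(1+sT_i),
$$

where $m$ is the number of attempts per channel. The $n$-th factorial cumulant of $Q$, averaged over samples, is therefore

$$
m(-1)^{n-1}(n-1)!\,\tau_n(\beta).
$$

By Theorem 1, at fixed $m$ the modulus of every averaged factorial cumulant increases strictly from $\beta=1$ to $\beta=2$ to $\beta=4$. The case $n=1$ is weak localization and antilocalization of the conductance.

More generally, let $a(T)=\sum_{n\ge1}a_nT^n$ with $a_n\ge0$ and $0<\sum_na_n<\infty$. Then $\langle\sum_ia(T_i)\rangle=\sum_na_n\tau_n$ is strictly increasing in $\beta$. An example is $a(T)=T^2/(2-T)^2$, which gives the zero-field Andreev conductance up to a constant [2]. Strong spin-orbit scattering thus raises the mean of this conductance for all $N_1$ and $N_2$. The shot noise $\tau_1-\tau_2$ has coefficients of both signs and is not covered.

## Appendix B. Large β asymptotics and other linear statistics

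*Proof of Proposition 3.* Order the eigenvalues as $T_1>\dots>T_N$ and put $s_i=T_i/T_1$, so that $s_1=1$. This change of variables factorizes (1). The variable $T_1$ has law $\mathrm{Beta}(\beta NM/2,1)$, and so

$$
\langle1-T_1\rangle=\frac2{\beta NM+2}.
$$

The vector $s=(s_2,\dots,s_N)$ is independent of $T_1$. Its density on the simplex $1>s_2>\dots>s_N>0$ is proportional to $e^{\beta h(s)}/\prod_is_i$, where

$$
h(s)=\sum_{1\le j<k\le N}\log(s_j-s_k)+\frac{M-N+1}2\sum_{i=2}^N\log s_i .
$$

The function $h$ has a negative definite Hessian and tends to $-\infty$ at the boundary. It therefore has a unique maximum $s^*$, which is interior and nondegenerate. Since $e^{h}/\prod_is_i$ is integrable, Laplace's method applies. It shows that $\sqrt\beta\,(s-s^*)$ converges in law to a centred nondegenerate Gaussian vector as $\beta\to\infty$.

Choose $x=s_2^*$ and let $A(\beta)=\langle\sum_i(T_i-x)_+\rangle$. The eigenvalues converge in probability to $(1,s_2^*,\dots,s_N^*)$, so $A(\beta)\to1-x$. On the other hand, $T_2=T_1s_2\ge s_2-(1-T_1)$. Keeping only the terms $i=1,2$ gives

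$$
A(\beta)\ge1-x-\frac4{\beta NM+2}+\langle(s_2-x)_+\rangle .
$$

By the Gaussian limit and Fatou's lemma, the last term is at least $C\beta^{-1/2}$ for some $C>0$ and all large $\beta$. Thus $A(\beta)$ exceeds its own limit for large $\beta$, and it cannot be nondecreasing. ∎

Since $(T-x)_+=\int_x^1\mathbf 1_{\{T>y\}}\,dy$ on $[0,1]$, there is also a threshold $y$ for which the mean number of eigenvalues above $y$ is not nondecreasing in $\beta$.

The pair $\beta=1,2$ is special. By [10, Theorem 4.4], after a reflection of the interval, the first, third, fifth, … largest points in the union of two independent $\beta=1$ samples of (1) form a $\beta=2$ sample with the same $N$ and $M$. If the two samples have $K$ and $K'$ points above $y$, the new sample has $\lceil(K+K')/2\rceil$ points above $y$, and the mean of this number is at least $\langle K\rangle$. Integrating against $ny^{n-1}dy$ gives the comparison $\tau_n(1)\le\tau_n(2)$ mentioned in the Introduction.

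## References

[1] G. Livan and P. Vivo, Moments of Wishart-Laguerre and Jacobi ensembles of random matrices: application to the quantum transport problem in chaotic cavities, arXiv:1103.2638 (2011).

[2] C. W. J. Beenakker, Random-matrix theory of quantum transport, *Rev. Mod. Phys.* **69**, 731 (1997).

[3] F. Mezzadri and N. J. Simm, Moments of the transmission eigenvalues, proper delay times and random matrix theory I and II, arXiv:1103.6203 and arXiv:1108.2859 (2011).

[4] H. U. Baranger and P. A. Mello, *Phys. Rev. Lett.* **73**, 142 (1994); R. A. Jalabert, J.-L. Pichard and C. W. J. Beenakker, *Europhys. Lett.* **27**, 255 (1994).

[5] D. V. Savin and H.-J. Sommers, *Phys. Rev. B* **73**, 081307(R) (2006); D. V. Savin, H.-J. Sommers and W. Wieczorek, *Phys. Rev. B* **77**, 125332 (2008).

[6] Y. V. Fyodorov and D. V. Savin, Random matrix theory for chaotic wave scattering and transport, arXiv:2606.10957 (2026).

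[7] G. Berkolaiko and J. Kuipers, Transport moments beyond the leading order, arXiv:1012.3526 (2010).

[8] P. J. Forrester, A. A. Rahman and N. S. Witte, Large $N$ expansions for the Laguerre and Jacobi $\beta$-ensembles from the loop equations, *J. Math. Phys.* **58**, 113303 (2017).

[9] F. Mezzadri and A. K. Reynolds, Moments of the eigenvalue densities and of the secular coefficients of $\beta$-ensembles, arXiv:1510.02390 (2015); Y. V. Fyodorov and P. Le Doussal, *J. Stat. Phys.* **164**, 190 (2016).

[10] P. J. Forrester and E. M. Rains, Inter-relationships between orthogonal, unitary and symplectic matrix ensembles, in *Random Matrix Models and Their Applications*, MSRI Publ. **40** (2001). Numbering follows arXiv:solv-int/9907008.

[11] V. Pedreira, Stochastic comparisons of Tracy-Widom $\beta$ distributions, arXiv:2209.09386 (2022); J. Baslingker, Stochastic domination in beta ensembles, arXiv:2304.09236 (2023).

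[12] R. Killip and I. Nenciu, Matrix models for circular ensembles, *Int. Math. Res. Not.* **2004**, no. 50, 2665.

[13] H. D. Trinh and K. D. Trinh, Beta Jacobi ensembles and associated Jacobi polynomials, arXiv:2005.01100 (2020).

[14] H. S. Wall, *Analytic Theory of Continued Fractions* (Van Nostrand, 1948); H. Dette and W. J. Studden, *The Theory of Canonical Moments with Applications in Statistics, Probability, and Analysis* (Wiley, 1997).

[15] H. Kesten, M. V. Kozlov and F. Spitzer, A limit law for random walk in a random environment, *Compositio Math.* **30**, 145 (1975).

[16] R. Poudevigne-Auboiron, Monotonicity and phase transition for the VRJP and the ERRW, *J. Eur. Math. Soc.* **26** (2024).

[17] L. S. Levitov and G. B. Lesovik, Charge distribution in quantum shot noise, *JETP Lett.* **58**, 230 (1993).
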